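# Near-Optimal Control of Arbitrarily Switched Linear Systems: The Size of Path-Complete Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ninite, Banse, Berger and Jungers showed that Bellman inequalities on a path-complete graph yield a feedback policy and a min–max upper bound $V$ on its worst-case cost. Their theorem does not say how close $V$ can be to the optimal value function $J^\star$. We answer this question for switched linear systems in dimension $n\ge2$ with positive definite quadratic costs and finite $J^\star$, using quadratic node functions and linear gains. If each maximum in $V$ has at most $k$ terms, then $\varepsilon^{-(n-1)(k+1)/(2k)}$ gains, up to logarithmic factors, suffice to obtain $V\le(1+\varepsilon)J^\star$. The constants depend only on $n$ and on the ratio of $J^\star$ to the state cost. A family of examples, one for each $\varepsilon$, shows that the exponent is optimal for every $k$. In the worst case, general path-complete graphs are thus quadratically smaller than complete ones, up to logarithmic factors. We also show that the best certificates on primal De Bruijn graphs converge exponentially to $J^\star$, whereas those on dual De Bruijn graphs need not converge to it.

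## 1 Introduction

A controller for an arbitrarily switched system must perform well against every mode sequence. The optimal worst-case cost $J^\star$ has no closed form in general, so one looks for policies with a finite, checkable performance certificate.

Ninite et al. [1] attach a function $V_\alpha$ to each node of a path-complete graph, and a local policy to each node $A$ of a *reachability graph*. Their main theorem combines these into a policy $\phi$ whose cost $J^\phi$ satisfies
$$J^\star\le J^\phi\le V:=\min_A\max_{\alpha\in A}V_\alpha .$$
They leave open whether larger graphs can approximate the optimal value function and policy. They also observe numerically that general graphs can outperform complete graphs, for which each maximum has a single term.

**Contributions.** We work in the linear–quadratic setting of [1, Section 5], with $n\ge2$ and $J^\star(x)\le\gamma x^\top Qx$. The *size* of a certificate is the number of nodes $A$, and its *width* is the largest $|A|$.

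- We add the inequality $V\le(1+\varepsilon)J^\star$ to the chain above, and determine the size it requires up to logarithmic factors (Theorems 1–3):

| Width | Sufficient size | Necessary size in the worst case |
|---|---|---|
| $1$ (complete graphs) | $O(\varepsilon^{-(n-1)})$ | $\Omega\big((\varepsilon\log\frac1\varepsilon)^{-(n-1)}\big)$ |
| at most $k$, with $k\ge2$ | $O\big(\varepsilon^{-\frac{(n-1)(k+1)}{2k}}\log^{10n^2}\frac1\varepsilon\big)$ | $\Omega\big(\varepsilon^{-\frac{(n-1)(k+1)}{2k}}\big)$ |

- We deduce that logarithmic width attains the exponent $(n-1)/2$, half that of complete graphs, and that the policies converge to the optimal one (Corollaries 1 and 2).
- We show that primal De Bruijn graphs of order $O(\log\frac1\varepsilon)$ admit certificates of accuracy $\varepsilon$, while dual De Bruijn graphs may fail at all orders (Theorem 4).

The constants depend only on $n$ and $\gamma$, and not on $k$ or on the numbers of modes and inputs. The upper bounds are existence results whose proofs use $J^\star$. The system in the lower bound depends on $\varepsilon$.

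**Related work.** Path-complete graphs were introduced in [2]. For systems *without inputs*, [3, Theorem 2] proves convergence of the bounds on dual De Bruijn graphs, and [3] leaves the controlled case open. For stabilization, graph-based sufficient conditions appear in [4], and Alves Lima, Della Rossa and Girard [5] give a necessary and sufficient hierarchy. These two works do not address the optimal cost.

We borrow several ideas. Lemma 2 extends to costs the device of [5] that builds a linear gain by applying a nonlinear feedback to the columns of a matrix. Proposition 2 is a quadratic version of the superposition argument of [6]. The exponent $(n-1)/2$ is classical in convex approximation [7], and Lemma 1 is a variant of known coverings by Macbeath regions [8, 9]. We also use the standard ideas of tubes and vertex interpolation from robust predictive control, multipliers from the S-procedure, and markers from symbolic dynamics.

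**Outline.** Section 2 states the problem and Section 3 collects preliminaries. Section 4 constructs the certificates, Section 5 proves the lower bound, and Section 6 treats De Bruijn graphs. Two covering lemmas are proved in the appendices.

**Notation.** We write $\langle M\rangle=\{1,\dots,M\}$, $|x|$ for the Euclidean norm, and $|x|_G=(x^\top Gx)^{1/2}$. Logarithms are natural. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$ and $\gamma$.

## 2 Problem statement

Consider the system and stage cost
$$x_{t+1}=A_{\sigma(t)}x_t+B_{\sigma(t)}u_t,\qquad c(x,u)=x^\top Qx+u^\top Ru,$$
where $x_t\in\mathbb R^n$, $n\ge2$, $u_t\in\mathbb R^m$, $\sigma(t)\in\langle M\rangle$ and $Q,R\succ0$. For a policy $\phi:\mathbb R^n\to\mathbb R^m$, let $J^\phi(x)$ be the supremum over $\sigma$ of the total closed-loop cost from $x$. Put $J^\star(x)=\inf_\phi J^\phi(x)$.

We assume throughout that
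$$J^\star(x)\le\gamma\,x^\top Qx\qquad\forall x\in\mathbb R^n.\tag{1}$$
By Proposition 2 below, this holds for some $\gamma\ge1$ whenever $J^\star$ is finite everywhere. After a change of coordinates, $Q=I$. We abbreviate $J=J^\star$.

A labeled graph has edges $(\alpha,\beta,i)$ with $i\in\langle M\rangle$. It is *path-complete* if every finite word labels a path, and *complete* if every node has an outgoing edge with each label.

**Definition 1 (Certificate, following [1]).** A *certificate* consists of:

1. a finite labeled graph $\mathcal G=(\mathcal S,\mathcal E)$;
2. a *reachability graph* $\mathcal H$: a complete graph whose nodes are nonempty subsets of $\mathcal S$, such that for each edge $(A,B,i)$ and each $\beta\in B$, some $\alpha\in A$ has $(\alpha,\beta,i)\in\mathcal E$;
3. positive semidefinite quadratic forms $V_\alpha$ and gains $K_A$ such that, for every node $A$ of $\mathcal H$ and every $(\alpha,\beta,i)\in\mathcal E$ with $\alpha\in A$,
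$$V_\alpha(x)\ge c(x,K_Ax)+V_\beta\big((A_i+B_iK_A)x\big)\qquad\forall x.\tag{2}$$

Its bound is $V=\min_A\max_{\alpha\in A}V_\alpha$, and its policy is $\phi(x)=K_Ax$ for a minimizing $A$. Its *size* is the number of nodes of $\mathcal H$, and its *width* is $\max_A|A|$. It is *$\varepsilon$-accurate* if $V\le(1+\varepsilon)J$.

The graph $\mathcal G$ is automatically path-complete: follow a word forward in $\mathcal H$, then backward in $\mathcal G$. Width one corresponds to the complete-graph certificates of [1, Corollary 1], for which (2) can be written as linear matrix inequalities (LMIs).

Our goal is to find the least size of an $\varepsilon$-accurate certificate of width at most $k$.

## 3 Preliminaries

### 3.1 The optimal value function

**Proposition 1** ([1, Theorem 1 and its proof]). *Every certificate satisfies $V(x)\ge c(x,\phi(x))+\max_iV(A_ix+B_i\phi(x))$ and $V\ge J^\phi\ge J$.*

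A *plan* is a family $\tau=(x_w,u_w)$, indexed by finite words $w$ over $\langle M\rangle$, with $x_{wi}=A_ix_w+B_iu_w$. It *starts at* $x_\emptyset$ and has *initial input* $u_\emptyset$. Let $\|\tau\|^2$ be the supremum of the total cost over infinite branches. Plans of finite cost form a normed vector space. If $\tau^i$ denotes the subplan after mode $i$, then
$$\|\tau\|^2=c(x_\emptyset,u_\emptyset)+\max_i\|\tau^i\|^2.\tag{3}$$

**Proposition 2.** *Suppose $J$ is finite everywhere. Then $J(x)$ is the minimum of $\|\tau\|^2$ over plans starting at $x$, $\sqrt J$ is a norm, and $J-|\cdot|^2$ is convex. Moreover,*
$$J(x)=\min_u\big[c(x,u)+\max_iJ(A_ix+B_iu)\big],\tag{4}$$
*and the minimizer $\phi^\star(x)$ is unique and homogeneous of degree one.*

*Proof.* Let $\hat J(x)$ be the infimum over plans. Policies generate plans, so $|x|^2\le\hat J(x)\le J(x)$, and $\sqrt{\hat J}$ is a quotient norm. Subplans can be chosen independently, so (3) gives (4) for $\hat J$. The objective is continuous, strictly convex and coercive in $u$. Hence the minimizer $\phi^\star$ exists, is unique, and is homogeneous.

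Summing along trajectories gives $J^{\phi^\star}\le\hat J$, so $J=\hat J=J^{\phi^\star}$. Finally, (4) expresses $J(x)-|x|^2$ as the minimum over $u$ of a jointly convex function. ∎

Write $c^\star(x)=c(x,\phi^\star(x))$ and $f_i(x)=A_ix+B_i\phi^\star(x)$. By (1) and (4),
$$J(x)/\gamma\le c^\star(x)\le J(x),\qquad J(f_i(x))\le J(x)-c^\star(x).\tag{5}$$

### 3.2 Symmetric sections

For $D\ge0$, define the symmetric convex set
$$\mathcal M(x,D)=\{v:\ J(x+v)+J(x-v)\le2J(x)+2D\}.$$
It has nonempty interior if $D>0$. Proposition 2 gives
$$|v|^2\le D\ \text{ on }\mathcal M(x,D),\qquad\mathcal M(x,\lambda D)\subseteq\lambda\mathcal M(x,D)\ \text{ for }\lambda\ge1.\tag{6}$$

**Lemma 1.** *Let $\delta>0$ and $\theta\in(0,\frac12]$. The set $\{J=1\}$ can be partitioned into $O(\theta^{-n}(1+\delta^{-(n-1)/2}))$ cells such that any $x,x'$ in one cell satisfy*
$$x-x'\in\theta\mathcal M(x',\delta),\qquad\mathcal M(x',\delta)\subseteq4\mathcal M(x,\delta).$$

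The proof is in Appendix A.

## 4 Deriving near-optimal path-complete certificates

### 4.1 Complete graphs

**Lemma 2.** *Let $X$ have rank $n$ and columns $x_j\in\mathbb R^n$, with $\kappa:=\sum_jc^\star(x_j)<1$. Let $X_i$ have columns $f_i(x_j)$, and put $S=XX^\top$. There is a gain $K$ such that, for every $i$ and every $S'\succ0$ with $(1-\kappa)S'\succeq X_iX_i^\top$,*
$$|x|_{S^{-1}}^2\ge c(x,Kx)+|(A_i+B_iK)x|^2_{S'^{-1}}\qquad\forall x.$$

*Proof.* Let $U$ have columns $\phi^\star(x_j)$, and set $K=UX^\top S^{-1}$. Given $x$, let $\lambda=X^\top S^{-1}x$. Then
$$x=X\lambda,\quad Kx=U\lambda,\quad(A_i+B_iK)x=X_i\lambda,\quad|\lambda|^2=|x|^2_{S^{-1}}.$$
The triangle and Cauchy–Schwarz inequalities give $c(x,Kx)\le\kappa|\lambda|^2$. The hypothesis on $S'$ gives $X_i^\top S'^{-1}X_i\preceq(1-\kappa)I$. Add the two estimates. ∎

**Theorem 1.** *Under (1), for every $\varepsilon\in(0,\frac12]$ there is an $\varepsilon$-accurate certificate of width one and size $O(\varepsilon^{-(n-1)})$. Its forms satisfy $V_\alpha(x)=O(|x|^2/\varepsilon)$.*

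*Proof.* Put $\delta(x)=1-J(x)$, $\nu=1/(4\gamma)$ and $h=3\nu^2/(2n\gamma)$. Let $\mathcal K$ be the set of pairs $(x,E)$ such that $\delta(x)\ge\varepsilon/2$ and $E$ is a finite sum $\sum_jy_jy_j^\top$ with
$$\textstyle\sum_jJ(y_j)\le(1-3\nu)\nu\,\delta(x).$$

Consider the pairs with $\delta(x)\in[\delta_0,2\delta_0]$. They have $\|E\|\le2\delta_0$, and the $\delta_0$-neighborhood of their points $x$ has volume $O(\delta_0)$. So they contain an $h\delta_0$-net with $O(\delta_0^{-(n-1)})$ elements. Take the union over $\delta_0=\varepsilon/2,\varepsilon,2\varepsilon,\dots$. This gives a set $\mathcal S\subseteq\mathcal K$ with $O(\varepsilon^{-(n-1)})$ elements such that each $(x',E')\in\mathcal K$ has some $\alpha=(x,E)\in\mathcal S$ with $|x-x'|+\|E-E'\|\le h\delta(x)$. Since $|x|,|x'|\le1$,
$$x'x'^\top+E'\preceq S_\alpha:=xx^\top+E+2h\delta(x)I.\tag{7}$$

Fix $\alpha=(x,E)$ and write $\delta=\delta(x)$. Let $X$ have as columns $x$, the $y_j$, and the columns of $\sqrt{2h\delta}\,I$. The columns other than $x$ have total $J$-value at most $\nu\delta$, so $\kappa<1$ in Lemma 2. Write
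$$X_iX_i^\top/(1-\kappa)=x^+x^{+\top}+E^+,\qquad x^+=f_i(x)/\sqrt{1-\kappa}.$$
By (5), $\delta(x^+)\ge(1-\nu)\delta/(1-\kappa)$, and the columns forming $E^+$ have total $J$-value at most
$$\frac{(1-4\nu)\nu\delta}{1-\kappa}\le(1-3\nu)\nu\,\delta(x^+).$$
If $\delta\le\frac12$, then $\kappa\ge2\nu$ and $\delta(x^+)\ge\delta$. Otherwise $\delta(x^+)\ge\frac38$. In both cases $(x^+,E^+)\in\mathcal K$.

Thus (7) provides a successor of $\alpha$ for each mode, and Lemma 2 gives (2) with $V_\alpha=|\cdot|^2_{S_\alpha^{-1}}$. Also $S_\alpha\succeq h\varepsilon I$, which bounds $V_\alpha$.

Finally, if $J(x')=1-\varepsilon/2$, then $(x',0)\in\mathcal K$, and (7) gives $V(x')\le1\le(1+\varepsilon)J(x')$. Homogeneity concludes the proof. ∎

### 4.2 General path-complete graphs

The following is our main result.

**Theorem 2.** *Under (1), for every integer $k\ge1$ and every $\varepsilon\in(0,\frac12]$, there is a certificate of width at most $k$ and size*
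$$O\Big(\varepsilon^{-\frac{(n-1)(k+1)}{2k}}\log^{10n^2}\tfrac1\varepsilon\Big)$$
*such that $J^\star\le J^\phi\le V\le(1+\varepsilon)J^\star$.*

A mode sequence whose cost is well below the worst case can be bounded by a more sharply curved quadratic form. We will sort sequences into $k$ classes by this margin, and use one form per class at each node of $\mathcal H$.

By Theorem 1, we may assume that $\varepsilon$ is below a threshold depending only on $n$ and $\gamma$. Call the certificate of Theorem 1 with accuracy $\frac12$ the *terminal certificate*. Fix one of its forms $V_\circ$, and a constant $1\le\Gamma=O(1)$ with $V_\circ\le\frac\Gamma4|\cdot|^2$. Set
$$T=\lceil4\gamma(1+\Gamma)\log\tfrac1\varepsilon\rceil,\quad r=\frac1T,\quad\eta=\frac{\varepsilon}{5T},\quad\omega=\Big(\frac5\eta\Big)^{1/k},\quad\rho=\frac{r^5}{\sqrt\omega}.$$
In particular, $r$ may be assumed as small as needed, independently of $k$.

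**Definition 2 (Tube).** Let $D>0$ and $G\succ0$. The triple $(x,D,G)$ is a *tube* if there are a plan $\tau$ starting at $x$, and a linear map $Y$ sending each $v\in\mathbb R^n$ to a plan starting at $v$, such that
$$\|\tau+Yv\|^2+\|\tau-Yv\|^2\le2J(x)+2D\qquad\text{whenever }|v|_G\le1.\tag{8}$$
The tube is *thick* if $|v|_G\le2n^{3/2}/r$ on $\mathcal M(x,D)$.

Fix one pair $(\tau,Y)$ for each tube. By (8), the unit ball of $|\cdot|_G$ lies in $\mathcal M(x,D)$. Hence $|v|^2\le D|v|_G^2$ for all $v$.

Let $u$ be the initial input of $\tau$. For a mode $i$, let $x_i$ and $Z_iv$ be the starting points of $\tau^i$ and $(Yv)^i$, and put
$$D_i=J(x)+D-c(x,u)-J(x_i),\qquad\Delta_i=D_i+\eta.$$

**Lemma 3.** *(a) For every $x$ and $D>0$, there is a tube $(x,D,G^\circ)$ with $|v|_{G^\circ}\le n^{3/2}$ on $\mathcal M(x,D)$.*

*(b) For every tube and mode $i$, we have $D_i\ge0$ and $|Z_iv|^2\le D_i|v|_G^2$. Moreover, there is a thick tube $(x_i,(1-\frac r2)\Delta_i,G^+)$, called the $i$-successor, with $|Z_iv|_{G^+}\le|v|_G/(1-r)$.*

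*Proof.* (a) Choose $v_1,\dots,v_n\in\mathcal M(x,D)$ with maximal absolute determinant. By Cramer's rule, each $v=\sum_j\xi_jv_j\in\mathcal M(x,D)$ has all $|\xi_j|\le1$. Let $\tau_j^\pm$ be optimal plans starting at $x\pm v_j$, and define
$$|v|_{G^\circ}=n|\xi|,\qquad\tau=\frac1{2n}\sum_j(\tau_j^++\tau_j^-),\qquad Yv=\frac12\sum_j\xi_j(\tau_j^+-\tau_j^-).$$
If $|v|_{G^\circ}\le1$, then $\tau+Yv$ and $\tau-Yv$ are convex combinations of the $\tau_j^\pm$. The two weights of each $\tau_j^\pm$ add up to $1/n$, so convexity gives (8).

(b) By (3), (8) and convexity of $c$,
$$\|\tau^i+(Yv)^i\|^2+\|\tau^i-(Yv)^i\|^2\le2J(x_i)+2D_i\qquad(|v|_G\le1).$$
Thus $D_i\ge0$ and $Z_iv\in\mathcal M(x_i,D_i)$ for these $v$. With (6), this proves the first assertions.

Take the tube $(x_i,\Delta_i/2,G^\circ)$ from (a), with its pair $(\tau^\circ,Y^\circ)$. Define
$$|y|_{G^+}^2=\min\{|v|_G^2+|w|_{G^\circ}^2:\ (1-r)Z_iv+rw=y\}.$$
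The minimizer $(v,w)$ is linear in $y$. Put
$$\tau^+=(1-r)\tau^i+r\tau^\circ,\qquad Y^+y=(1-r)(Yv)^i+rY^\circ w.$$
Convexity gives (8) for the successor, because $(1-r)D_i+r\Delta_i/2\le(1-\frac r2)\Delta_i$.

Taking $w=0$ in the minimum proves the bound on $|Z_iv|_{G^+}$. Taking $v=0$ gives $|y|_{G^+}\le|y|_{G^\circ}/r$. Since $\mathcal M(x_i,\Delta_i)\subseteq2\mathcal M(x_i,\Delta_i/2)$, the successor is thick. ∎

**Lemma 4.** *Let $\mathcal K$ be a set of thick tubes with $\eta/2\le D\le\Gamma J(x)$ and $J(x)\le2$. It has a subset of*
$$O\big(r^{-(3n^2+6n+6)}\eta^{-(n-1)/2}\rho^{-(n-1)}\big)$$
*representatives such that each $(x,D,G)\in\mathcal K$ has a representative $(x',D',G')$ with*
$$D'\le(1+r^2)D,\qquad G'\preceq(1+r^2)G,\qquad|x-tx'|_{G'}\le\rho\ \text{ for some }t=1+O(r^2).$$

The proof is in Appendix B.

*Proof of Theorem 2.*

**Step 1: the reachability graph.** Let $\mathcal K_0$ consist of the tubes $(x,\eta,G^\circ)$ of Lemma 3(a) with $J(x)=1$. Given $\mathcal K_h$, let *layer $h$* be its set of representatives. For a tube in this layer, call mode $i$ *terminal* if
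$$\Gamma J(x_i)\le\Delta_i+T\eta.\tag{9}$$
Let $\mathcal K_{h+1}$ consist of the successors of these tubes under nonterminal modes. A nonterminal edge leads to the representative of the successor. A terminal edge leads to the node of $V_\circ$.

We check that Lemma 4 applies at every stage. Put $\beta=J(x)+D$. Then $c(x,u)\ge\beta/(\gamma(1+\Gamma))$. For a nonterminal mode, $\eta\le r\Gamma J(x_i)\le r\Gamma\beta$. So the value of $\beta$ at the successor is at most
$$\beta-c(x,u)+\eta\le\Big(1-\frac1{2\gamma(1+\Gamma)}\Big)\beta.$$
Initially $\beta\le2$. Nonterminal modes also have $\eta\le\Delta_i<\Gamma J(x_i)$, so the hypotheses of Lemma 4 persist.

A tube in $\mathcal K_T$ would have $\varepsilon/(5\Gamma)<J(x)\le2\varepsilon^2$, which is impossible for small $\varepsilon$. Hence there are at most $T$ layers. We regard them as disjoint, and add the terminal certificate.

**Step 2: gains and a one-step inequality.** Consider $p=(x,D,G)$ in layer $h$. Define
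$$a(z)=\frac{x^\top Gz}{x^\top Gx},\qquad v(z)=z-a(z)x,\qquad W(z)=|v(z)|_G^2=\min_t|z-tx|_G^2.$$
Since $|x|_G^2\ge|x|^2/D\ge1/(\gamma\Gamma)$, we have $a(z)=O(|z|_G)$.

Let $K_pz$ be the initial input of $a(z)\tau+Yv(z)$. Choose a supporting linear functional $b$ of the norm $\sqrt J$ at $x$, so that $b^2\le J$ and $b(x)^2=J(x)$. Put
$$U=b^2+\Big[\big(1+\tfrac r8\big)D+2(2T-h)\eta\Big]a^2.$$

Fix a mode $i$. Write $F=A_i+B_iK_p$ and $\Sigma=D+\Delta_i\in[\eta,5]$. Primes refer to the target of the edge. For a terminal edge, set $b'=0$ and $U'=V_\circ$. Below, $a,v,W$ without arguments are evaluated at $z$. We claim that
$$c(z,K_pz)+U'(Fz)\le U(z)-\tfrac r{10}\Sigma a^2+r^{-5}\Sigma W.\tag{10}$$

We have $Fz=ax_i+Z_iv$. On a nonterminal edge, $x_i=tx'+e$ with $t=1+O(r^2)$ and $|e|_{G'}\le\rho$. Therefore
$$|Fz-tax'|_{G'}\le\rho|a|+\frac{1+r^2}{1-r}\sqrt W.$$
In particular, $a'(Fz)=ta+O(\rho|a|+\sqrt W)$. Young's inequality yields
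$$W'(Fz)\le(1+4r)W+\frac{2\rho^2}{r}a^2,\qquad|a'(Fz)^2-a^2|=O(r^2a^2+r^{-2}W).\tag{11}$$

Next, $d:=J(x_i)-b'(x_i)^2$ satisfies $0\le d=O(\Sigma/r)$. On a terminal edge, this follows from (9). Otherwise $w=e/t$ lies in $\mathcal M(x',D')$, so
$$J(x'+w)\le2J(x')+2D'-b'(x'-w)^2\le b'(x'+w)^2+2D',$$
and $d\le2t^2D'=O(\Sigma)$.

Consider the quadratic form $q(z)=c(z,K_pz)+b'(Fz)^2-b(z)^2$. Then $q(x)=D-D_i-d$. Let $y\in\ker a$ with $|y|_G\le1$. By (3) and (8),
$$q(x\pm y)+b(x\pm y)^2\le\|\tau\pm Yy\|^2\le2J(x)+2D-b(x\mp y)^2,$$
so $q(x\pm y)\le2D$. Also $q(y)\ge-J(y)\ge-\gamma D$. Expanding $q(x\pm y)$ shows that $q(y)$ and the cross term are both $O(\Sigma/r)$. By homogeneity and Young's inequality,
$$q(z)\le(D-\Delta_i+\eta)a^2+O(\Sigma)(r^2a^2+r^{-4}W).\tag{12}$$

On a nonterminal edge, $(1+\frac r8)D'\le(1-\frac r4)\Delta_i$. So (11) gives
$$U'(Fz)-b'(Fz)^2\le\Big[(1-\tfrac r4)\Delta_i+2(2T-h-1)\eta+O(r^2\Sigma+r\eta)\Big]a^2+O(r^{-3}\Sigma)W.$$
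On a terminal edge, (9) and Lemma 3(b) give
$$U'(Fz)\le\tfrac\Gamma2\big(|x_i|^2a^2+|Z_iv|^2\big)\le\tfrac12(\Delta_i+T\eta)a^2+O(\Sigma)W.$$
Add (12) and subtract $U-b^2$. In both cases, the coefficient of $a^2$ is at most $-r\Sigma/8+O(r^2\Sigma)$, and that of $W$ is $O(r^{-4}\Sigma)$. This proves (10).

**Step 3: the $k$ forms at each node.** Put
$$s_j=\eta\omega^j,\qquad\mu_h=\tfrac r{20}(1+hr),\qquad L_h=r^{-6}(1+6r)^{T-h}.$$
Then $\frac r{20}\le\mu_h\le\frac r{10}$ and $r^{-6}\le L_h=O(r^{-6})$. Define
$$N=\omega L_hW-\mu_ha^2,\qquad V_{p,j}=U+s_{j-1}N\quad(1\le j\le k).$$
On a nonterminal edge, (11) and $\omega\rho^2=r^{10}$ give
$$N'(Fz)\le\big[\omega(1+4r)L_{h+1}+O(r^{-1})\big]W-\big[\mu_{h+1}-O(r^3)\big]a^2.$$
Since $\mu_{h+1}-\mu_h=r^2/20$, it follows that
$$N'(Fz)\le\omega(1+5r)L_{h+1}W-\mu_ha^2.\tag{13}$$

As $s_0=\eta$ and $s_k=5$, some $j_0\in\{1,\dots,k\}$ has $s_{j_0-1}\le\Sigma\le s_{j_0}$. On a terminal edge, (10) gives
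$$c(z,K_pz)+V_\circ(Fz)\le V_{p,j_0}(z).\tag{14}$$
On a nonterminal edge, take any $j'\in\{1,\dots,k\}$ and put $j=\max(j_0,j')$. By (10), (13) and $r^{-5}\le rL_{h+1}$,
$$\begin{aligned}c(z,K_pz)+V_{p',j'}(Fz)&\le U-\mu_h(\Sigma+s_{j'-1})a^2+\big[r\Sigma+(1+5r)s_{j'}\big]L_{h+1}W\\&\le U-\mu_hs_{j-1}a^2+s_jL_hW=V_{p,j}(z).\end{aligned}\tag{15}$$

**Step 4: the path-complete graph.** Let $A(p)$ be the set of pairs $(p,j)$ for which $V_{p,j}$ is positive semidefinite. These pairs and the nodes of the terminal certificate are the nodes of $\mathcal G$. Its edges are those of the terminal certificate and those given by (14) and (15).

If the target form in (14) or (15) is positive semidefinite, so is the source form. Thus each element of a target set has a predecessor in $A(p)$, and backward induction on the layers shows that each $A(p)$ is nonempty. The graph of Step 1, with $p$ replaced by $A(p)$, is therefore a reachability graph. Its node sets are disjoint, so (2) requires only (14), (15) and the inequalities of the terminal certificate. The width is at most $k$.

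**Step 5: accuracy and size.** Let $J(z)=1$, and let $p$ represent the tube of $\mathcal K_0$ centered at $z$. Then $W(z)\le\rho^2$ and $a(z)=1+O(r^2)$. Hence $N(z)\le O(r^4)-\frac r{20}a(z)^2<0$, and
$$V(z)\le U(z)\le1+5T\eta=1+\varepsilon.$$
Homogeneity and Proposition 1 give the stated inequalities.

Finally, apply Lemma 4 to the $T$ layers and use $\omega\le25T\varepsilon^{-1/k}$. The size is
$$O\big(T^{3n^2+12n+1}\,\varepsilon^{-(n-1)/2}\,\varepsilon^{-(n-1)/(2k)}\big),$$
and $3n^2+12n+1\le10n^2$ for $n\ge2$. ∎

**Corollary 1.** *Under (1), for $\varepsilon\in(0,\frac12]$ there is an $\varepsilon$-accurate certificate in which both $\mathcal G$ and $\mathcal H$ have $O(\varepsilon^{-(n-1)/2}\log^{10n^2+1}\frac1\varepsilon)$ nodes.*

*Proof.* Take $k=\lceil\log\frac1\varepsilon\rceil$. Then $\varepsilon^{-1/k}=O(1)$, and $\mathcal G$ has at most $k$ nodes per node of $\mathcal H$. ∎

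**Corollary 2.** *The policy of any $\varepsilon$-accurate certificate satisfies $|\phi(x)-\phi^\star(x)|_R^2\le\varepsilon J(x)$.*

*Proof.* Let $g(u)$ be the objective in (4). Since $g-|\cdot|_R^2$ is convex, $g(u)\ge J(x)+|u-\phi^\star(x)|_R^2$. Proposition 1 gives $g(\phi(x))\le V(x)\le(1+\varepsilon)J(x)$. ∎

## 5 Optimality of the exponents

**Theorem 3.** *Let $n\ge2$. For every sufficiently small $\varepsilon>0$, there is a system with finitely many modes and inputs, satisfying (1) with $\gamma=3$, with the following property. For every $k$, each $\varepsilon$-accurate certificate of width at most $k$ has size*
$$\Omega\big(\varepsilon^{-\frac{(n-1)(k+1)}{2k}}\big)\ \text{ if }k\ge2,\qquad\Omega\big((\varepsilon\log\tfrac1\varepsilon)^{-(n-1)}\big)\ \text{ if }k=1.$$

*Proof.* **Step 1: the system.** Choose unit vectors $e_1,\dots,e_m$ such that the convex hull of the $\pm e_j$ contains the ball of radius $1/(1+\varepsilon)$. Let $e_{m+1},\dots,e_{m+n}$ be the standard basis. Set
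$$y(x,u)=\Big(u,\ x-\sum_{j\le m}u_je_j\Big)\in\mathbb R^{m+n},\qquad\text{so that }\sum_jy_je_j=x.$$
Take $Q=I$ and $R=\varepsilon I$, and define
$$J_0(x)=|x|^2+\min_u\big[\varepsilon|u|^2+\|y(x,u)\|_1^2\big]\le\big(1+(1+\varepsilon)^3\big)|x|^2\le3|x|^2.$$
Fix $p\in\mathbb R^n$ with $J_0(p)=1$. The modes form a finite subset of $[-1,1]^{m+n}$ that contains the vertices and is $\varepsilon$-dense in the maximum norm. Mode $g$ has the linear dynamics
$$x^+=\big(g^\top y(x,u)\big)\,p.$$

The function $J_0$ satisfies the Bellman equation, so summing along trajectories gives $J\le J_0$. Put $\theta=J(p)\le1$. By (4),
$$\theta=|p|^2+\min_u\big[\varepsilon|u|^2+\theta\|y(p,u)\|_1^2\big]\ge|p|^2+\theta(1-|p|^2).$$
Hence $J(p)=1$.

**Step 2: one node of the reachability graph.** Fix an $\varepsilon$-accurate certificate and a node $A$. Write $y(x)=y(x,K_Ax)$, which is linear in $x$, and $q_\alpha=V_\alpha-|\cdot|^2$.

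For a mode $g$, choose an edge $(A,B,g)$ and some $\beta\in B$ with $V_\beta(p)\ge V(p)\ge1$. By (2), a predecessor $\alpha\in A$ of $\beta$ satisfies $q_\alpha(x)\ge(g^\top y(x))^2$ for all $x$. Consequently, for *every* $g\in[-1,1]^{m+n}$, some $\alpha\in A$ has $q_\alpha$ positive semidefinite and
$$\sqrt{q_\alpha(x)}\ge g^\top y(x)-\varepsilon\|y(x)\|_1\qquad\forall x.\tag{16}$$

Let $\mathcal R_A$ be the set of unit vectors $x$ with $\max_{\alpha\in A}V_\alpha(x)\le(1+\varepsilon)J(x)$. These sets cover the unit sphere. Using the vertex modes, we have on $\mathcal R_A$
$$1\le\|y(x)\|_1^2\le\max_{\alpha\in A}q_\alpha(x)\le1+O(\varepsilon).\tag{17}$$

**Step 3: $\mathcal R_A$ is covered by $2n$ balls of radius $O(\sqrt\varepsilon)$.** For $x\in\mathcal R_A$,
$$\sum_j|y_j(x)|\,(1-|e_j^\top x|)\le\|y(x)\|_1-1=O(\varepsilon).$$
So there is a constant $C_1$ such that the indices with $\operatorname{dist}(e_j,\{\pm x\})>C_1\sqrt\varepsilon$ contribute at most $\frac13$ to $\|y(x)\|_1$. The remaining, *near*, indices contribute at least $\frac23$.

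Suppose $x^0,\dots,x^n\in\mathcal R_A$ satisfy $|x^l\pm x^{l'}|>2C_1\sqrt\varepsilon$ for $l\ne l'$ and both signs. Their sets of near indices are disjoint, so
$$\Big\|\sum_l\lambda_ly(x^l)\Big\|_1\ge\frac13\sum_l|\lambda_l|\qquad\forall\lambda.$$
This contradicts the linear dependence of the $x^l$. A maximal separated family therefore has at most $n$ points, which proves the claim.

**Step 4: two points in the same ball.** Let $z\pm v\in\mathcal R_A$ lie in one of these balls. Then $z\perp v$ and $|z|=1-O(\varepsilon)$. Put
$$g_j^0=e_j^\top z/|z|,\qquad d_j=\sqrt{1-(g_j^0)^2}.$$
For every $t$, we have $g^{0\top}y(z+tv)=|z|$. Use this and (17) at $t=\pm1$, together with $1-|g_j^0|\ge d_j^2/2$, to get
$$\sum_j\big(|y_j(z)|+|y_j(v)|\big)d_j^2=O(\varepsilon).\tag{18}$$

Let $d$ range over those of $1,\frac12,\frac14,\dots$ that are at least $\sqrt\varepsilon$. Let $I_d=\{j:d/2<d_j\le d\}$, except that the last class contains all $j$ with $d_j\le d$. Put $\xi_d=\sum_{j\in I_d}|y_j(v)|$. Projecting $v=\sum_jy_j(v)e_j$ onto $z^\perp$ gives
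$$|v|\le\sum_dd\,\xi_d.\tag{19}$$

Fix $d$ with $\xi_d>0$, and write $\mu=\varepsilon/d^2$. We claim that
$$\xi_d=O(\mu\,d^{1/k}).\tag{20}$$
By (18), or (17) for the last class, $\sum_{j\in I_d}(|y_j(z)|+|y_j(v)|)=O(\mu)$. Replacing $v$ by $-v$ if necessary, assume $\sum_{j\in I_d}g_j^0y_j(v)\le0$.

Let $g^1_j=\operatorname{sign}y_j(v)$ on $I_d$, and $g_j^1=g_j^0$ elsewhere. For $t\ge0$,
$$g^{1\top}y(z+tv)\ge|z|+\xi_dt-O(\mu).$$
Apply (16) to $(1-s)g^0+sg^1$ with $s\in[d^2,1]$. Since $s\mu\ge\varepsilon$ and $q\ge2\sqrt q-1$, there is $\alpha(s)\in A$ with
$$q_{\alpha(s)}(z+tv)\ge1+2s(\xi_dt-C_2\mu)-C_2\varepsilon t\qquad(t\ge0),\tag{21}$$
where $C_2$ is a constant.

Now take $s=d^{2l/k}$ for $l=0,\dots,k$. Since $|A|\le k$, two of these $k+1$ indices yield the same $\alpha$. Name the corresponding values $s$ and $s'$, so that $s\le d^{2/k}s'$.

Write $q_\alpha(z+tv)=q_0+q_1t+q_2t^2$, where $q_2\ge0$. By (21) for $s$, we have $q_0\ge1-O(s\mu)$. By (17), $q_0+|q_1|+q_2\le1+O(\varepsilon)$. Therefore
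$$q_\alpha(z+tv)\le1+O(s\mu t^2)\qquad(t\ge1).$$
Compare this with (21) for $s'$ at $t=\max\{1,(C_2+1)\mu/\xi_d\}$. We obtain $s'=O(st^2)$. Since $\xi_d=O(\mu)$, we have $t=O(\mu/\xi_d)$, and (20) follows.

**Step 5: counting.** By (19) and (20),
$$|v|=O\Big(\varepsilon\sum_dd^{1/k-1}\Big)=O(w),\qquad w=\begin{cases}\varepsilon^{(k+1)/(2k)},&k\ge2,\\ \varepsilon\log\frac1\varepsilon,&k=1.\end{cases}$$
For $k\ge2$, the sum is geometric with ratio at least $\sqrt2$, so the constant is independent of $k$. Each $\mathcal R_A$ is thus a union of $2n$ sets of diameter $O(w)$. Covering the unit sphere takes $\Omega(w^{-(n-1)})$ such sets. ∎

## 6 De Bruijn graphs

The *primal* De Bruijn graph of order $\ell$ has node set $\langle M\rangle^\ell$, and an edge labeled $i$ from $(j_1,\dots,j_\ell)$ to $(i,j_1,\dots,j_{\ell-1})$. Its nodes record the last $\ell$ modes. The *dual* graph has all edges reversed. These are the two families used in the experiments of [1].

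**Theorem 4.** *(a) Assume (1) and $M\ge2$. There is $C=C(n,\gamma)$ such that, for $\varepsilon\in(0,\frac12]$, every primal De Bruijn graph of order $\ell\ge C\log\frac1\varepsilon$ admits an $\varepsilon$-accurate certificate of width one.*

*(b) For each $n\ge2$, there are a system satisfying (1) and an $\varepsilon>0$ such that no dual De Bruijn graph admits an $\varepsilon$-accurate certificate.*

*Proof.* (a) It suffices to obtain accuracy $2\varepsilon$. For an odd integer $L$, put $\lambda=\varepsilon/(2L)$ and $\zeta=\lambda\varepsilon^2/(8n\gamma^2)$. Let $z_1,\dots,z_N$ be a $\zeta/2$-net of $\{J=1\}$, with $N=O(\zeta^{-n})$. We can choose $L=O(\log\frac1\varepsilon)$ so that
$$N\le2^{(L-3)/2},\qquad(1-1/\gamma)^L\big(8n\gamma\zeta/\varepsilon^2+1/\varepsilon\big)\le\zeta.\tag{22}$$
Assign to each $z_j$ a distinct *marker* of length $L$, of the form $1\,1\,2\,i_1\,2\,i_2\,2\cdots i_{(L-3)/2}\,2$ with $i_l\in\{1,2\}$. A marker contains $11$ only at its start and ends in $2$. Hence occurrences of markers never overlap.

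Fix $\sigma:\mathbb Z\to\langle M\rangle$. If the marker of $z_j$ ends at time $t_0-1$, call $t_0,\dots,t_0+L-1$ an *episode*. Episodes are disjoint. For each episode, set $x_0=z_j$, $x_{s+1}=f_{\sigma(t_0+s)}(x_s)$, and
$$\beta_s=1-\sum_{s'<s}c^\star(x_{s'})+\varepsilon(2-s/L)\in[\varepsilon,2]\qquad(0\le s\le L).$$
For $s<L$, define
$$\theta_{t_0+s}=\beta_{s+1}/\beta_s\le1-c^\star(x_s)/\beta_s-\lambda.$$
Outside episodes, put $\theta_t=1-\lambda$. An interval of at most $L$ times meets at most two episodes, so the product of its $\theta_t$ is at least $(\varepsilon/2)^2(1-\lambda)^L\ge\varepsilon^2/8$.

At every time, create $n$ *background* vectors, the columns of $\sqrt\zeta I$. At the start of an episode, also create $z_j/\sqrt{\beta_0}$. From time $t$ to $t+1$, replace each vector $y$ by $f_{\sigma(t)}(y)/\sqrt{\theta_t}$. Let $X(t)$ have as columns the vectors of age less than $L$, and put $S(t)=X(t)X(t)^\top\succ0$.

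The episode vector of age $s$ is $x_s/\sqrt{\beta_s}$. By (5), a background vector of age $s\le L$ has $J$-value at most $8\gamma\zeta\varepsilon^{-2}(1-1/\gamma)^s$. So the background columns have total stage cost at most $\lambda$, and all columns have total stage cost at most $1-\theta_t$.

By (22), the vectors reaching age $L$ have total squared norm at most $\zeta$. The new term $\zeta I$ therefore dominates the sum of their outer products. Hence Lemma 2 applies to $X(t)$, mode $\sigma(t)$ and $S'=S(t+1)$.

The matrix $X(t)$ depends only on the preceding $3L$ modes. For $\ell\ge3L$, the forms $|\cdot|^2_{S(t)^{-1}}$ and the gains of Lemma 2 thus define a certificate on the primal graph.

If $J(x)=1$, choose $z_j$ within $\zeta/2$ of $x$. At the start of an episode of $z_j$,
$$xx^\top\preceq z_jz_j^\top+\zeta I\preceq(1+2\varepsilon)S(t_0),$$
so $V(x)\le1+2\varepsilon$.

(b) Let $A$ be a node of a reachability graph. Every word of length $\ell$ labels a path of $\mathcal G$ starting in $A$. In the dual graph, a path labeled $(i_1,\dots,i_\ell)$ starts at the node $(i_1,\dots,i_\ell)$. Hence $A=\mathcal S$, and every certificate has size one. Apply Theorem 3 with a sufficiently small fixed $\varepsilon$. ∎

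For a given $x_0$, minimizing $V_\alpha(x_0)$ over the LMIs of [1, Section 5.2] is a semidefinite program. By (a), the best of these values over the nodes $\alpha$ is within a factor $1+\varepsilon$ of $J^\star(x_0)$. We make no such claim for the log-determinant objective used in [1].

## 7 Conclusion

For switched linear systems with positive definite quadratic costs and finite optimal value, path-complete certificates approximate the optimal value function and policy arbitrarily well. At width $k$, their worst-case size has exponent $(n-1)(k+1)/(2k)$, which quantifies the benefit of the min–max structure of [1]. The exact logarithmic factors remain open, as does the best rate for a single fixed system.

## A Proof of Lemma 1

The sets $\mathcal M(x,\delta)$ increase with $\delta$, so for the first inclusion we may assume $\delta\le1$. Let $K=\{J\le1+\delta\}$.

Every convex body in $\mathbb R^n$ has a self-concordant barrier $f$ with parameter $\vartheta=O(n)$ [10, Theorem 2.5.1]. Its Hessian is positive definite. Write $\|v\|_x=|v|_{\nabla^2f(x)}$. For interior points $x$ of $K$, the following hold [11, Theorems 4.1.5, 4.1.6 and 4.2.4]:

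- if $\|v\|_x\le1$, then $x+v\in K$;
- if $\|y-x\|_x\le s<1$, then $(1-s)\|\cdot\|_x\le\|\cdot\|_y\le(1-s)^{-1}\|\cdot\|_x$;
- $\nabla f(x)^\top(y-x)\le\vartheta$ for all $y\in K$.

The shell $\Xi=\{|J-1|\le\delta/2\}$ has volume $O(\delta)$ and lies at distance $\Omega(\delta)$ from $\partial K$. By the third property, $|\nabla f|=O(1/\delta)$ on $\Xi$. Since $\nabla f$ is injective, a change of variables gives $\int_\Xi\det\nabla^2f=O(\delta^{-n})$. By Cauchy–Schwarz,
$$\int_\Xi\sqrt{\det\nabla^2f}=O(\delta^{-(n-1)/2}).$$

For $J(x)=1$, let $E_x=\{x+v:\|v\|_x\le\theta/8\}$. For these $v$, we have $x\pm2v\in K$. Convexity gives $J(x\pm v)\le1+\delta/2$, and then $J(x\pm v)\ge1-\delta/2$. Thus $E_x\subseteq\Xi$. By the second property, $E_x$ contributes $\Omega(\theta^n)$ to the integral. A maximal disjoint family of these ellipsoids therefore has $O(\theta^{-n}\delta^{-(n-1)/2})$ members.

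Form cells by assigning each $x$ to a member that meets $E_x$. For $x,x'$ in one cell, four applications of the second property give
$$\|x-x'\|_{x'}\le\frac{4(\theta/8)}{(1-\theta/8)^4}\le\theta.$$
By the first property, $x-x'\in\theta\mathcal M(x',\delta)$.

For the second inclusion, let $\delta>0$ be arbitrary. Choose a subgradient $g$ of $J$ at $x'$, and put $\Psi(w)=J(x'+w)-J(x')-g^\top w\ge0$. Then $\Psi\le2\delta$ on $\mathcal M(x',\delta)$. With $e=x-x'$ and $v\in\frac12\mathcal M(x',\delta)$, both $e\pm v$ lie in $\mathcal M(x',\delta)$. So
$$J(x+v)+J(x-v)-2J(x)=\Psi(e+v)+\Psi(e-v)-2\Psi(e)\le4\delta.$$
Hence $v\in\mathcal M(x,2\delta)\subseteq2\mathcal M(x,\delta)$. ∎

## B Proof of Lemma 4

We partition $\mathcal K$ in four rounds, and then choose one member of each nonempty class.

*Round 1.* Make $J(x)$ and $D$ constant on each class up to a factor $1+r^2$. Both lie between $\Omega(\eta)$ and $O(1)$, and $\log(1/\eta)=O(1/r)$. This gives $O(r^{-6})$ classes.

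*Round 2.* Let $\delta\ge\eta/4$ be the value of $D/J(x)$ for one member of the class. Split the class according to the cell of $\hat x=x/\sqrt{J(x)}$ in Lemma 1, with $\theta=r^3$. This gives $O(r^{-3n}\eta^{-(n-1)/2})$ subclasses. By homogeneity,
$$\mathcal M(x,D)=\sqrt{J(x)}\,\mathcal M\big(\hat x,D/J(x)\big).$$
So, by (6) and Lemma 1, the sets $\mathcal M(x,D)$ within a subclass agree up to constant dilations.

*Round 3.* Each thick tube satisfies
$$\{|v|_G\le1\}\subseteq\mathcal M(x,D)\subseteq O(1/r)\{|v|_G\le1\}.$$
In coordinates where one member has $G=I$, all members therefore satisfy $\Omega(r^2)I\preceq G\preceq O(r^{-2})I$. Partition the entries of $G$ into intervals whose length is a small constant times $r^4$. This gives $O(r^{-3n(n+1)})$ subclasses, in each of which $G'\preceq(1+r^2)G$ for all pairs of members.

*Round 4.* Fix a member $(x_0,D_0,G_0)$, and put $a_0(z)=x_0^\top G_0z/x_0^\top G_0x_0$. Since $|x_0|^2_{G_0}\ge1/(\gamma\Gamma)$, we have $a_0(z)=O(|z|_{G_0})$.

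By Rounds 1 and 2, each member has $x=(1+O(r^2))x_0+e$ with $e\in O(r^3)\mathcal M(x_0,D_0)$. Thickness gives $|e|_{G_0}=O(r^2)$. Therefore $a_0(x)=1+O(r^2)$, and $x/a_0(x)$ lies in the hyperplane $\{a_0=1\}$, within $G_0$-distance one of $x_0$.

Partition this $(n-1)$-dimensional ball into $O(\rho^{-(n-1)})$ sets of $G_0$-diameter at most $\rho/2$. For two members in the same set, put $t=a_0(x)/a_0(x')=1+O(r^2)$. Then
$$|x-tx'|_{G'}\le(1+O(r^2))\rho/2\le\rho.$$

Multiplying the four counts proves the lemma. ∎
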